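# TIGHT FRAMES OF COMPACTLY SUPPORTED CURVELETS. REDUNDANCY AND APPROXIMATION PROPERTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized curvelet tight frame of Blanco-Silva consists of band-limited functions, and its redundancy is unbounded across scales. For every aspect-ratio weight function satisfying a doubling condition, we construct tight frames for $L_2(\mathbb R^2)$ of smooth, compactly supported curvelets with bounded redundancy. For suitable windows and scale step, and after lowering the aspect ratio at finitely many scales, the frame bound is $1$ and every element has norm at least $1-\varepsilon$.

The elements are not exact shifts and rotations of one generator per scale, but they are arbitrarily close to such a system in a molecular norm of any prescribed order. Their supports have the natural length, and the natural width up to a power of the logarithm of the number of directions. For parabolic scaling, thresholding in these frames approximates functions with $C^2$ edges with error $O(m^{-1+\delta})$ in $m$ terms, for every $\delta>0$.

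## 1. The Compactly Supported Curvelet Transform

The tight frame of Candès and Donoho [4] is built from windows supported on wedges in the frequency plane. Blanco-Silva [1, Theorem 1.2] lets an aspect-ratio weight function $\tau$ prescribe the number $\eta_n$ of wedges at the scale $\alpha_0^n$, and obtains a tight frame for $L_2(\mathbb R^2)$ with no auxiliary low-frequency function. No element of this frame has compact support. Moreover, every direction is sampled on a square lattice of mesh about $\alpha_0^{-n}$, so the redundancy at that scale is of order $\eta_n$.

Compactly supported directional frames were constructed by Kittipoom, Kutyniok and Lim [10], [11], and, by perturbation of band-limited curvelets, by Rasmussen and Nielsen [14]. These constructions do not give tight frames. The resulting problem of finding a dual frame is the subject of [12]. Grohs [8] has both tightness and compact support, but with continuous parameters. Directional filter banks [7] offer finite filters, with the difficulties in directional selectivity discussed in [11]. Yin, Zhu and Daubechies [15], [16] obtain directional tight frames of redundancy at most two, in which further subdivision of the directions introduces aliasing.

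We show that tightness, compact support, the localization of curvelets and redundancy close to one can be had together. We know of no earlier construction with these properties. Assume that consecutive numbers $\eta_n$ are comparable, as in [1, Lemma 2.2], and sample the curvelets of [1] on rotated lattices with a little room to spare (condition (4) below). Theorem 1.1 and Corollary 1.1.1 give an arbitrarily small perturbation of this frame, *with the same index set*, which is again exactly tight and consists of $C_c^\infty$ functions supported in rectangles of size
$$C(\log\eta_n)^\kappa\alpha_0^{-n}\ \times\ C\eta_n\alpha_0^{-n}.$$
Corollary 1.1.2 chooses the parameters so that all norms are at least $1-\varepsilon$. In a tight frame with bound $1$ no norm exceeds $1$, and all are equal to $1$ only for an orthonormal basis. The price is the loss of exact covariance and the logarithm in the width. We do not know whether that logarithm can be removed.

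The band-limited frames are described in §1.1. In §1.2 we reach them from a basis of nonstationary wavelets, of the type studied by Cohen and Dyn [5], by doubling the number of directions repeatedly, as in butterfly algorithms [3]. In §1.3 each step is truncated and then made isometric again by adding rows, an idea familiar from the construction of tight wavelet frames by sums of squares [13]. This leaves many small residual functions. In §1.4 they are absorbed into curvelets of finer scales, by a displacement argument of the kind used on non-amenable spaces by Block and Weinberger [2]. Section 2 treats approximation.

### 1.1. Band-Limited Curvelet Frames

#### 1.1.1. Cells and profiles

We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and $e_\theta=(\cos\theta,\sin\theta)$, and $R_\theta$ denotes the rotation by $\theta$. Fix an integer $K\ge2$ and set $P=3K+1$.

**Definition.** The *cell* with scale $\alpha>0$, aspect $0<s\le1$, direction $\theta$ and location $\beta$ is the affine map
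$$u(x)=L(x-\beta),\qquad L=\alpha\operatorname{diag}(1,s)R_{-\theta}.$$
The *profile* of $f$ in this cell is $f^u=|\det L|^{-1/2}f\circ u^{-1}$, and
$$\|f\|_u=\max_{|\nu|\le K}\ \sup_{\zeta\neq0}\ (1+|\zeta|)^K\Big(1+\frac{\alpha}{|L^T\zeta|}\Big)^K\big|\partial^\nu\widehat{f^u}(\zeta)\big|.$$
Identify an affine map $y\mapsto Ay+b$ with the matrix $\begin{pmatrix}A&b\\0&1\end{pmatrix}$, and set $\rho(u,v)=\max(\|uv^{-1}\|,\|vu^{-1}\|)$.

The norm $\|\cdot\|_u$ measures decay, smoothness and directional vanishing moments, as in the definition of parabolic molecules [9]. It dominates a constant multiple of the $L_2$-norm.

Clearly $\rho\ge1$ and $\rho(u,w)\le\rho(u,v)\rho(v,w)$. If $v$ has parameters $\alpha',s',\theta',\beta'$ and linear part $L'$, then $vu^{-1}(y)=L'L^{-1}y+L'(\beta-\beta')$, where
$$L'L^{-1}=\frac{\alpha'}{\alpha}\begin{pmatrix}\cos(\theta-\theta')&-s^{-1}\sin(\theta-\theta')\\ s'\sin(\theta-\theta')&s's^{-1}\cos(\theta-\theta')\end{pmatrix}.\tag{1}$$
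Since $\|L\|=\alpha$, we also have $\alpha'/\alpha\le\rho(u,v)$.

**Lemma 1.1.** *There is $C_0=C_0(K)$ such that $\|f\|_u\le C_0\,\rho(u,v)^P\|f\|_v$.*

*Proof.* Write $vu^{-1}(y)=Ay+b$, $\rho=\rho(u,v)$ and $\zeta'=A^{-T}\zeta$. Then
$$\widehat{f^u}(\zeta)=|\det A|^{-1/2}e^{2\pi iA^{-1}b\cdot\zeta}\,\widehat{f^v}(\zeta'),$$
with $\|A^{\pm1}\|\le\rho$ and $|A^{-1}b|\le\rho$. The determinant contributes at most $\rho$, and the derivatives at most $C\rho^K$. Each of the two weights contributes at most $\rho^K$, because $|\zeta|\le\rho|\zeta'|$, $\alpha\le\rho\alpha'$ and $L^T\zeta=L'^T\zeta'$. $\square$

Given an integer $\eta\ge8$ and $a=(a_1,a_2)\in(0,\infty)^2$, the *grid* $\mathcal G(\alpha,\eta,a)$ consists of the cells with scale $\alpha$, aspect $2\pi/\eta$, direction $2\pi k/\eta$ and location $L^{-1}(z_1/a_1,z_2/a_2)$, where $1\le k\le\eta$ and $z\in\mathbb Z^2$.

**Lemma 1.2.** *For any cell $v$ and $R\ge1$, a grid has at most $C_aR^6$ cells $u$ with $\rho(u,v)\le R$. If the scale and aspect of $v$ are comparable to those of the grid, then $\rho(u,v)\le C$ for some $u$ in the grid, with $C$ depending on $a$ and on the constants of comparison.*

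*Proof.* Any two of the cells being counted satisfy $\rho\le R^2$. Fix one of them. By (1) there are $O(R^2)$ possible directions for the other, and for each direction there are $O(R^4)$ locations. For the second assertion, take the nearest direction and then the nearest location in the coordinates given by $L$. $\square$

#### 1.1.2. Definition of curvelets

Fix $\alpha_0>1$ and real windows $W\in C_c^\infty(0,\infty)$, $V\in C_c^\infty(-2,2)$ with
$$\sum_{n\in\mathbb Z}W(\alpha_0^{-n}r)^2=1\quad(r>0),\qquad\sum_{k\in\mathbb Z}V(\omega-k)^2=1\quad(\omega\in\mathbb R).\tag{2}$$
Up to a constant factor, the windows of [1, Lemma 1.13] are of this kind.

Let $\tau:(0,\infty)\to(0,\pi/4)$ be an aspect-ratio weight function. Of the properties required in [1] we only use that $\tau(\alpha)\to0$ as $\alpha\to\infty$. Set $\eta_n=\lceil2\pi/\tau(\alpha_0^n)\rceil$ and $\tau_n=2\pi/\eta_n$. We assume the doubling condition
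$$D^{-1}\le\eta_{n+1}/\eta_n\le D\qquad(n\in\mathbb Z).\tag{3}$$

For a real $F\in C_c^\infty(0,\infty)$ and $0<s\le\pi/4$, define
$$G_s[F](\zeta)=F(r)V(\omega)\quad\text{when }\zeta=(r\cos s\omega,\ rs^{-1}\sin s\omega),\ r>0,\ |\omega|<2,$$
and $G_s[F]=0$ elsewhere. The supports lie in a compact subset of $\{\zeta_1>0\}$ independent of $s$. On that half-plane $r$ and $\omega=s^{-1}\arctan(s\zeta_2/\zeta_1)$ are real-analytic in $(\zeta,s)$, including at $s=0$. Hence all bounds on $G_s[F]$ are uniform in $s$.

For a cell $u\in\mathcal G(\alpha,\eta,a)$, let $\gamma_u[F]$ be the function whose profile in $u$ has Fourier transform $(a_1a_2)^{-1/2}G_{2\pi/\eta}[F]$. Let $F_\alpha$ denote the Fourier multiplier with symbol $F(|\xi|/\alpha)$.

A function is called *Gevrey* if its derivatives of order $l$ are bounded by $C^{l+1}(l!)^2$. This class contains cutoff functions, and is stable under products and under composition with real-analytic maps. Its compactly supported members have Fourier transforms of size $O(e^{-c|y|^{1/2}})$.

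**Lemma 1.3.** *If $\operatorname{supp}G_{2\pi/\eta}[F]$ lies in an axis-parallel rectangle with sides $a_1,a_2$, then*
$$\sum_{u\in\mathcal G(\alpha,\eta,a)}|\langle f,\gamma_u[F]\rangle|^2=\|F_\alpha f\|_2^2.$$
*Moreover $\|\gamma_u[F]\|_u\le C$, and if $F,V$ are Gevrey, the profiles are bounded by $Ce^{-c|y|^{1/2}}$. The constants do not depend on $\alpha$ or $\eta$.*

*Proof.* Since $L^T\zeta=\alpha re_{\theta+s\omega}$, Parseval's identity for Fourier series on the rectangle shows that the cells of one direction contribute $\int|\hat f(\xi)|^2F(|\xi|/\alpha)^2V(\omega)^2d\xi$. Sum over the directions using (2). The estimates follow from the uniform bounds on $G_s[F]$. $\square$

Fix $a=(a_1,a_2)$ and $\sigma>0$ such that, for every $n$,
$$\operatorname{supp}G_{\tau_n}[W]\ \text{ lies in an axis-parallel rectangle with sides }a_1-\sigma,\ a_2-\sigma.\tag{4}$$
All sufficiently large $a_1,a_2$ will do. Let $\mathbb F$ be the union of the grids $\mathcal G(\alpha_0^n,\eta_n,a)$, whose cells are written $\lambda=(n,z,k)$, and put $\gamma_\lambda=\gamma_\lambda[W]$. By Lemma 1.3 and (2), $\{\gamma_\lambda\}_{\lambda\in\mathbb F}$ is a tight frame with bound $1$. These are the curvelets of [1], sampled as in [4].

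*Remark 1.1.* There are $2\pi a_1a_2\alpha_0^{2n}$ cells of scale $\alpha_0^n$ per unit area. The *redundancy* is the quotient of this number by $\int W(\alpha_0^{-n}|\xi|)^2d\xi$. It does not depend on $n$, and it equals $\|\gamma_\lambda\|_2^{-2}$, since
$$\|\gamma_\lambda\|_2^2=\frac1{a_1a_2}\int_0^\infty W(r)^2r\,dr.\tag{5}$$

### 1.2. Isometric Changes of Frame

Until the end of the proof of Theorem 1.1 the windows $W,V$ are Gevrey, and the accuracy at each scale is prescribed by integers $M_n$ with
$$M_n\ge M_*,\qquad|M_{n+1}-M_n|\le D.\tag{6}$$
Constants $c,C$ depend only on $\alpha_0,W,V,a,\sigma,D,K$. The threshold $M_*$ is chosen last, large in terms of these data. In particular, for $j\ge M_*$ we may use inequalities such as $C\le j$ and $j^C\le e^{j/2}$ without comment.

#### 1.2.1. Doubling the number of directions

Let $0\le h\le1$ be a Gevrey cutoff on $(0,\infty)$, equal to $1$ on $\operatorname{supp}W$. Take its support so close to that of $W$ that each $\operatorname{supp}G_{\tau_n}[h]$ fits in a rectangle with sides $a_1,a_2$. Choose $a_*$ so that every $\operatorname{supp}G_s[h]$ fits in a square of side $a_*$. Set
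$$\chi=\frac{\sqrt2\,h}{\sqrt{1+h^4}},\qquad T_n=\lceil\log_2\eta_n\rceil,\qquad\Lambda_n=M_n+T_n.$$
Note that $|\Lambda_{n+1}-\Lambda_n|\le C$.

For $0\le t\le T_n$ let $\eta_{n,t}=\max(8,\lceil2^{-t}\eta_n\rceil)$. Thus $\eta_{n,t}\asymp2^{-t}\eta_n$ and $\eta_{n,T_n}=8$. Define
$$X_{n,0}=\mathcal G(\alpha_0^n,\eta_n,a),\qquad X_{n,t}=\mathcal G\big(\alpha_0^n,\eta_{n,t},(a_*,a_*)\big)\quad(t\ge1),$$
regarded as disjoint index sets. On all these grids write $\gamma_u=\gamma_u[W]$ and $\tilde\gamma_u=\gamma_u[\chi]$.

A matrix $J$ acts on a family of functions by $(Jf)_v=\sum_uJ(v,u)f_u$. By Lemma 1.1,
$$\|(Jf)_v\|_v\le C_0\sum_u|J(v,u)|\,\rho(u,v)^P\|f_u\|_u.\tag{7}$$
If $J$ is an isometry between $\ell_2$ spaces and $\{f_u\}$ is a Bessel family, then
$$\sum_v|\langle(Jf)_v,g\rangle|^2=\sum_u|\langle f_u,g\rangle|^2\qquad(g\in L_2).\tag{8}$$

**Lemma 1.4.** *For $0\le t<T_n$ there is an isometry $J:\ell_2(X_{n,t+1})\to\ell_2(X_{n,t}\sqcup X_{n,t+1})$ with $|J(v,u)|\le Ce^{-c\rho(u,v)^{1/2}}$, such that $(J\gamma)_v=\gamma_v$ for $v\in X_{n,t}$ and $(J\gamma)_v=0$ for $v\in X_{n,t+1}$.*

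*Proof.* With $\alpha=\alpha_0^n$, set
$$J(v,u)=\begin{cases}\langle\tilde\gamma_v,\tilde\gamma_u\rangle,&v\in X_{n,t},\\ \delta_{vu}-\langle h_\alpha^2\tilde\gamma_v,\tilde\gamma_u\rangle,&v\in X_{n,t+1}.\end{cases}$$
For a finitely supported sequence $b$, let $f=\sum\overline{b_u}\tilde\gamma_u$. Lemma 1.3, applied on both grids, gives
$$\|Jb\|^2=\|\chi_\alpha f\|_2^2+\|b\|^2-2\|h_\alpha f\|_2^2+\|\chi_\alpha h_\alpha^2f\|_2^2=\|b\|^2,$$
because $\chi^2(1+h^4)=2h^2$.

The same lemma gives $\chi_\alpha^2f=\sum_u\langle f,\tilde\gamma_u\rangle\tilde\gamma_u$ for all $f\in L_2$. As $\chi=h=1$ on $\operatorname{supp}W$, it follows that $W_\alpha f=\sum_u\langle f,\tilde\gamma_u\rangle\gamma_u$. Taking $f=\tilde\gamma_v$ and $f=h_\alpha^2\tilde\gamma_v$ yields the formulas for $J\gamma$.

An entry vanishes unless the two directions differ by $O(1/\eta_{n,t})$. In that case the matrix (1) and its inverse are bounded, so $\rho(u,v)\le C(1+|L(\beta-\beta')|)$. The decay of the profiles gives the estimate. $\square$

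By Lemma 1.2, these matrices satisfy $\sum_u|J(v,u)|\rho(u,v)^P\le C_1$ for a constant $C_1$. We now fix
$$B\ge P+6\quad\text{such that}\quad e^B\ge2C_0(C_1+1).\tag{9}$$

**Definition.** Let $X,Y$ be families of cells, each having at most $CR^7$ members with $\rho(\cdot,v)\le R$, for every cell $v$ and $R\ge1$. Suppose each member carries a *weight* $j(u)\ge M_*$, with $|j(u)-j(v)|\le C(1+\log\rho(u,v))$ on $X\sqcup Y$. An isometry $J:\ell_2(X)\to\ell_2(Y)$ is *concentrated* if
$$|J(v,u)|\le e^{-5B\max(j(u),j(v))}\rho(u,v)^{-P-8}\quad\text{whenever }\rho(u,v)>j(u)^3.\tag{10}$$

The isometry of Lemma 1.4 is concentrated for the constant weight $j=M_n+t$.

#### 1.2.2. An almost band-limited wavelet basis

For $i\in\mathbb Z$ define $n(i)$ by $\alpha_0^{n(i)}\le2^i<\alpha_0^{n(i)+1}$, and put $j_i=\Lambda_{n(i)}$. Then $|j_{i+1}-j_i|\le C$, and $j_i\to\infty$ as $i\to+\infty$. Let $\mathcal D$ be the family of cells $x\mapsto2^ix-z$, with $i\in\mathbb Z$ and $z\in\mathbb Z^2$, each taken three times and given the weight $j_i$.

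**Lemma 1.5.** *There is an orthonormal basis $\{w_u\}_{u\in\mathcal D}$ of $L_2(\mathbb R^2)$ consisting of $C_c^\infty$ functions with the following properties, where $j=j(u)$.*

(i) *The profile of $w_u$ is supported in $|y|\le Cj^2$, and $\|w_u\|_u\le Cj^{4K}$.*

(ii) *Given $Q$, if $M_*$ is large enough, the Fourier transform of the profile is bounded by $C_Qe^{-Qj}\min(|\xi|,|\xi|^{-1})^Q$ for $|\xi|\notin[1/8,2]$.*

*Proof.* Let $m_p$ be a Daubechies filter [6, Chapter 6]. It is a polynomial of degree $2p-1$ in $e^{-2\pi i\xi}$ with $m_p(0)=1$, $|m_p(\xi)|^2+|m_p(\xi+\frac12)|^2=1$ and
$$|m_p(\xi)|^2=\sum_{l=0}^{p-1}\binom{2p-1}{l}y^l(1-y)^{2p-1-l},\qquad y=\sin^2\pi\xi.$$
Write $[\xi]=\operatorname{dist}(\xi,\mathbb Z)$. For $y\ge1/2$ the sum is at most $4^{p-1}y^{p-1}(1-y)^p$, so
$$|m_p(\xi)|\le2^{-1/2}|\sin2\pi\xi|^{p-1}\qquad([\xi]\ge\tfrac14).\tag{11}$$
We claim that for every $Q'$ and all large $p$,
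$$|m_p(\xi)|\le\big([2\xi]/(2[\xi])\big)^{Q'}\qquad(\xi\notin\mathbb Z).\tag{12}$$
The right side equals $1$ for $[\xi]\le\frac14$, and is at least $2^{-1/2}$ for $[\xi]\le\frac14+\delta$, with $\delta=\delta(Q')>0$. In the remaining range $|\sin2\pi\xi|\le\min(\cos2\pi\delta,\pi[2\xi])$. Thus (12) follows from (11).

With $p_i=j_i^2$, define
$$\hat\Phi_i(\xi)=\prod_{l\ge1}m_{p_{i+l}}(2^{-l}\xi),\qquad\hat\Psi_i(\xi)=e^{-\pi\sqrt{-1}\,\xi}\,\overline{m_{p_{i+1}}(\tfrac\xi2+\tfrac12)}\,\hat\Phi_{i+1}(\tfrac\xi2).$$
The product converges because $|m_p(\xi)-1|\le4\pi p|\xi|$. Since $\sum_l2^{-l}p_{i+l}\le Cj_i^2$, both $\Phi_i$ and $\Psi_i$ are supported in $[-Cj_i^2,Cj_i^2]$. The bounds (12) telescope, and give
$$\prod_{l=1}^{N}|m_{p_{i+l}}(2^{-l}\xi)|\le\min(1,|\xi|^{-Q'})\qquad(|\xi|\le2^{N-1}).\tag{13}$$
The partial products, restricted to these intervals, are Fourier transforms of functions with orthonormal integer shifts. This is the usual induction [6, §6.3], which uses only the quadrature identity. By (13) and dominated convergence, the shifts of $\Phi_i$ are orthonormal.

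Let $\Pi_i$ be the projection on the closed span of $\{\Phi_i(2^i\cdot-k)\}_k$. These spaces increase with $i$, and $j_i=O(1+|i|)$. If $\hat f$ has compact support, then for large $i$
$$\|\Pi_if\|_2^2=\int|\hat f(\xi)|^2|\hat\Phi_i(2^{-i}\xi)|^2d\xi\longrightarrow\|f\|_2^2.$$
If $f$ has compact support, then $\|\Pi_if\|_2^2\le C_fj_i^22^i\to0$ as $i\to-\infty$. Therefore the functions with profiles $\Psi_i\otimes\Phi_i$, $\Phi_i\otimes\Psi_i$, $\Psi_i\otimes\Psi_i$ in the cells of $\mathcal D$ form an orthonormal basis. They are $C^\infty$: for each $Q'$, (13) holds at all sufficiently high levels, and $|\hat\Phi_i(\xi)|\le|\hat\Phi_{i+l}(2^{-l}\xi)|$.

By (13) the profiles are bounded in the Sobolev space $H^K$. Their Fourier transforms vanish to order $2K$ at the origin, and have derivatives of order $l\le 2K$ bounded by $Cj^{2l}$, by Bernstein's inequality. Together with the size of the supports, this gives (i).

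For (ii), let $\xi$ be real with $|\xi|\ge2/3$, and choose $l\ge1$ with $2^{-l}|\xi|\in[\frac13,\frac23)$. By (11),
$$|\hat\Phi_i(\xi)|\le(\sqrt3/2)^{p_{i+l}-1}\le e^{-2Qj_{i+l}}\le e^{-2Qj_i}(3|\xi|)^{CQ}.$$
The geometric mean of this bound and (13), with $Q'=(C+2)Q$, is at most $C_Qe^{-Qj_i}|\xi|^{-Q}$. The same estimate follows for $\hat\Psi_i$ when $|\xi|\ge4/3$. For $|\xi|\le1/8$, (11) gives $|\hat\Psi_i(\xi)|\le(\pi|\xi|)^{p_{i+1}-1}\le C_Qe^{-Qj_i}|\xi|^Q$. All factors in the tensor products are bounded by $1$, so (ii) follows. $\square$

**Lemma 1.6.** *Let $Y=\bigsqcup_nX_{n,T_n}$, with weight $\Lambda_n$ on $X_{n,T_n}$. Then $J(v,u)=\langle\gamma_v,w_u\rangle$ defines a concentrated isometry $\ell_2(\mathcal D)\to\ell_2(Y)$, and $Jw=\gamma$.*

*Proof.* The family $\{\gamma_v\}_{v\in Y}$ is a tight frame with bound $1$ and $\{w_u\}$ is an orthonormal basis. Hence $J$ is an isometry and $Jw=\gamma$. The conditions on the number of cells and on the weights hold because $\rho\le R$ allows only $O(1+\log R)$ consecutive scales.

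Let $u,v$ have scales $2^i,\alpha$ and locations $\beta,\beta'$. Put $j=j(u)$, $\mu=\max(2^i/\alpha,\alpha/2^i)$ and $d=\alpha|\beta-\beta'|$, so that $\rho=\rho(u,v)\le C\mu(1+d)$. The support of $w_u$ and the decay of $\gamma_v$ give
$$|J(v,u)|\le Ce^{-c\sqrt d}\qquad\text{if }d\ge Cj^2\mu.\tag{14}$$
Choose $\mu_0$ so that, for $\mu>\mu_0$, the support of $\hat\gamma_v$ misses the annulus $2^{i-3}\le|\xi|\le2^{i+1}$. Let $Q$ be given, and suppose $\rho>j^3$.

If $\mu\le\mu_0$, then $d\ge c\rho$, and (14) gives $|J(v,u)|\le C_Qe^{-Qj}\rho^{-Q}$.

If $\mu>\mu_0$, Lemma 1.5(ii) gives $|J(v,u)|\le C_Qe^{-4Qj}\mu^{-4Q}$. Also (14) and $|J(v,u)|\le1$ give $|J(v,u)|\le C_Q(j^2\mu/(1+d))^{2Q}$. The geometric mean is again at most $C_Qe^{-Qj}\rho^{-Q}$.

As $j(v)\le j+C(1+\log\rho)$, a large fixed $Q$ yields (10). $\square$

### 1.3. Truncation

**Lemma 1.7.** *Let $J:\ell_2(X)\to\ell_2(Y)$ be concentrated. There are a family $Z$, made of at most $j(u)^{43}$ copies of each $u\in X$ with its weight, and an isometry $\tilde J:\ell_2(X)\to\ell_2(Y\sqcup Z)$, such that for every $v\in Y\sqcup Z$,*
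$$\tilde J(v,u)=0\quad\text{if }\rho(u,v)>j(v)^7,\tag{15}$$
$$\sum_u|\tilde J(v,u)-J(v,u)|\,\rho(u,v)^Pj(u)^{4K}\le e^{-2Bj(v)}.\tag{16}$$
*Here $J(v,u)=0$ for $v\in Z$.*

*Proof.* Let $J'$ retain the entries of $J$ with $\rho(u,v)\le j(u)^3$, and put $\Gamma(u,u')=\sum_v\overline{J'(v,u)}J'(v,u')$. The weights of two indices joined by a retained entry differ by $O(\log j(u))$. Consequently, if $\Gamma(u,u')\ne0$ and $j=j(u)$, then $j(u')=j+O(\log j)$ and $\rho(u,u')\le2j^6$. There are at most $Cj^{42}$ such $u'$.

By (10), the part deleted from column $u$ has norm at most $Ce^{-5Bj(u)}$. The columns of $J$ are orthonormal, so
$$|\Gamma(u,u')-\delta_{uu'}|\le j^Ce^{-5Bj}.$$
For each unordered pair $u\ne u'$ with $\Gamma(u,u')\neq0$, append to $J'$ one row, indexed by a copy of $u$. Its only nonzero entries are
$$|\Gamma(u,u')|^{1/2}\ \text{ in column }u,\qquad-\Gamma(u,u')\,|\Gamma(u,u')|^{-1/2}\ \text{ in column }u'.$$
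The columns of the enlarged matrix are exactly orthogonal. Column $u$ has squared norm $\sum_{u'}|\Gamma(u,u')|=1+O(j^Ce^{-5Bj})$. Normalizing the columns gives an isometry $\tilde J$, which satisfies (15).

For (16), now write $j=j(v)$. The retained entries contribute at most $j^Ce^{-5Bj}$. The deleted ones contribute at most $e^{-4Bj}\sum_u\rho(u,v)^{-8}\le Ce^{-4Bj}$. An appended row contributes at most $j^Ce^{-5Bj/2}$. $\square$

**Proposition 1.1.** *There are $C_c^\infty$ functions $\psi_\lambda$, $\lambda\in\mathbb F$, and families $\mathcal R_{n,t}\subset C_c^\infty$, $n\in\mathbb Z$, $0\le t\le T_n$, which together form a tight frame with bound $1$. Each member of $\mathcal R_{n,t}$ is attached to a cell of $X_{n,t}$. With $j=M_n+t$ and $\alpha=\alpha_0^n$, the following hold.*

(i) *$\|\psi_\lambda-\gamma_\lambda\|_\lambda\le e^{-BM_n}$ for $\lambda\in X_{n,0}$.*

(ii) *At most $Cj^{43}$ members of $\mathcal R_{n,t}$ are attached to a cell $u$, and each such $g$ has $\|g\|_u\le e^{-(B-1)j}$.*

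(iii) *If that cell has direction $\theta$ and location $\beta$, then on the support of $g$*
$$\alpha|(x-\beta)\cdot e_\theta|\le C\Lambda_n^{15},\qquad\alpha|x-\beta|\le Cj^9\eta_{n,t}.\tag{17}$$
*The same holds for $\psi_\lambda$, with the cell $\lambda$ and $t=0$.*

*Proof.* Apply Lemma 1.7 to the isometry of Lemma 1.6, and let $\tilde J$ act on the wavelet basis. The rows indexed by $v\in X_{n,T_n}$ give functions $\psi_v$. By (7), (16) and Lemma 1.5(i), they satisfy the case $t=T_n$ of
$$\|\psi_v-\gamma_v\|_v\le e^{-B(M_n+t)}\qquad(v\in X_{n,t}).\tag{18}$$
The appended rows give functions of norm at most $Ce^{-2Bj_i}$ in cells of scale $2^i$. Put these in $\mathcal R_{n,T_n}$, where $n=n(i)$.

Suppose $\{\psi_u\}_{u\in X_{n,t+1}}$ satisfies (18). Apply Lemma 1.7 to the isometry of Lemma 1.4, with $j=M_n+t$. We have $\tilde J\psi-J\gamma=\tilde J(\psi-\gamma)+(\tilde J-J)\gamma$. By (7), (9) and (16), every row $v$ satisfies
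$$\|(\tilde J\psi)_v-(J\gamma)_v\|_v\le C_0(C_1+1)e^{-B(j+1)}+Ce^{-2Bj}\le e^{-Bj}.$$
For $v\in X_{n,t}$ define $\psi_v=(\tilde J\psi)_v$, which gives (18). For all other rows $(J\gamma)_v=0$, and we put $(\tilde J\psi)_v$ in $\mathcal R_{n,t}$.

Each scale undergoes finitely many steps, and all rows are finitely supported. Hence all the functions are in $C_c^\infty$, and by (8) the final collection is a tight frame with bound $1$. Using Lemma 1.2, attach each member of $\mathcal R_{n,t}$ to a cell of $X_{n,t}$ with $\rho\le C$ from its present cell. Norms and multiplicities change by bounded factors. This proves (i) and (ii).

For (iii), each wavelet occurring in the function is reached from its cell $u_t$ by a chain $u_t,\dots,u_{T_n}$, with $u_l\in X_{n,l}$ and $\rho(u_l,u_{l+1})\le R_l:=C(M_n+l)^7$. Let $\theta_l,\beta_l$ be the direction and location of $u_l$. By (1),
$$|\sin(\theta_{l+1}-\theta_l)|\le\frac{CR_l2^l}{\eta_n},\qquad\alpha|(\beta_{l+1}-\beta_l)\cdot e_{\theta_l}|\le R_l,\qquad\alpha|\beta_{l+1}-\beta_l|\le\frac{CR_l\eta_n}{2^l}.$$
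Summing the first inequality gives $|\sin(\theta_l-\theta_t)|\le CR_l2^l/\eta_n$. Therefore $\alpha|(\beta_{l+1}-\beta_l)\cdot e_{\theta_t}|\le CR_l^2$. Summing over $l$,
$$\alpha|(\beta_{T_n}-\beta_t)\cdot e_{\theta_t}|\le C\Lambda_n^{15},\qquad\alpha|\beta_{T_n}-\beta_t|\le Cj^7\eta_{n,t}.$$
The cell of the wavelet satisfies $\rho(\cdot,u_{T_n})\le C\Lambda_n^7$. By Lemma 1.5(i), its support lies within $C\Lambda_n^9/\alpha$ of $\beta_{T_n}$. Finally $\Lambda_n^9\le j^9(1+T_n-t)^9\le Cj^9\eta_{n,t}$, and (17) follows. $\square$

### 1.4. The Tight Frame

#### 1.4.1. Vacancies

The margin $\sigma$ in (4) makes certain short combinations of neighboring curvelets almost zero. Each such combination can be exchanged for another small function without affecting tightness.

Let $d=M_n^2$. Partition $X_{n,0}$ into *slots*
$$S=\{\lambda_l=(n,(bd+l,z_2),k):0\le l<d\},\qquad b,z_2\in\mathbb Z,\ 1\le k\le\eta_n.$$
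We call $b$ the *number* of the slot and $\lambda_0$ its *base*.

**Lemma 1.8.** *For each slot there is a unit vector $(c_l)\in\mathbb C^d$ such that $H_S=\sum_lc_l\psi_{\lambda_l}$ satisfies $\|H_S\|_{\lambda_0}\le e^{-(B-1)M_n}$. For any $g\in L_2$, the functions $\phi_{\lambda_l}=\psi_{\lambda_l}+\overline{c_l}\,(g-H_S)$ satisfy*
$$\sum_l|\langle\phi_{\lambda_l},f\rangle|^2=\sum_l|\langle\psi_{\lambda_l},f\rangle|^2-|\langle H_S,f\rangle|^2+|\langle g,f\rangle|^2\qquad(f\in L_2).\tag{19}$$

*Proof.* By (4) there is $\zeta_*$ with $\operatorname{dist}(\zeta_1-\zeta_*,a_1\mathbb Z)\ge\sigma/2$ on $\operatorname{supp}G_{\tau_n}[W]$. Set
$$c_l=A\,2^{1-d}\binom{d-1}{l}e^{2\pi il\zeta_*/a_1},$$
where $A>0$ normalizes the vector. The Cauchy–Schwarz inequality gives $A\le\sqrt d$. The profile of $\sum c_l\gamma_{\lambda_l}$ in the cell $\lambda_0$ has Fourier transform
$$A(a_1a_2)^{-1/2}G_{\tau_n}[W](\zeta)\Big(\frac{1+e^{-2\pi i(\zeta_1-\zeta_*)/a_1}}2\Big)^{d-1}.$$
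On the support, the fraction has modulus at most $\cos(\pi\sigma/2a_1)<1$. With Proposition 1.1(i) and Lemma 1.1 we get
$$\|H_S\|_{\lambda_0}\le Cd^{K+1}e^{-cd}+Cd^{P+1}e^{-BM_n}\le e^{-(B-1)M_n}.$$
The vector $(\langle\psi_{\lambda_l},f\rangle)_l$ has coefficient $\langle H_S,f\rangle$ along the unit vector $(\overline{c_l})_l$. Passing to $\phi_{\lambda_l}$ replaces this coefficient by $\langle g,f\rangle$ and leaves the orthogonal component unchanged. This is (19). $\square$

Adjoin each $H_S$ to $\mathcal R_{n,0}$, attached to the base of $S$. The enlarged families still satisfy (ii) and (iii) of Proposition 1.1. We call their members *residual functions*. Each of them will be placed in a slot of its own, at a finer scale, where slots are more numerous.

Let $m(j)$ be the least integer with $\alpha_0^{m(j)}\ge j^{50}$.

**Lemma 1.9.** *There is an injection of the family of all residual functions into the set of all slots, with the following property. Let $g\in\mathcal R_{n,t}$ be attached to a cell with direction $\theta$ and location $\beta$, and put*
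$$j=M_n+t,\quad n'=n+m(j),\quad\alpha=\alpha_0^n,\quad\alpha'=\alpha_0^{n'},\quad N=\eta_{n,t},\quad N'=\eta_{n'}.$$
*Then $g$ is sent to a slot in $X_{n',0}$ whose base has direction $\theta'$ and location $\beta'$ with*
$$|\theta-\theta'|\le\frac{2\pi}{\min(N,N')},\qquad|(\beta-\beta')\cdot e_{\theta'}|\le\frac1\alpha,\qquad|(\beta-\beta')\cdot e_{\theta'}^\perp|\le\frac{C\max(N,N')}{\alpha'}.\tag{20}$$

*Proof.* Write $j=2^i+l$ with $0\le l<2^i$, and let $\mathcal P_j=2^i(2l+1)+2^{2i+1}\mathbb Z$. These progressions are pairwise disjoint, and $\mathcal P_j$ has difference at most $2j^2$. Reserve for $\mathcal R_{n,t}$ the slots in $X_{n',0}$ whose numbers lie in $\mathcal P_j$. The pair $(n',j)$ determines $(n,t)$, so no slot is reserved twice. We may therefore treat one family at a time.

Put $q=\max(1,\lfloor N'/N\rfloor)$ and $q'=\lceil N/N'\rceil$, so that $q'N'\le2qN\le2\max(N,N')$. Suppose the cell of $g$ has lattice index $(z_1,z_2)$. List the first $q$ directions of $X_{n',0}$ at or after $\theta$, numbered from $0$, and assign to $g$ the one numbered $z_2\bmod q$. This direction $\theta'$ satisfies the first inequality in (20). In particular $|\theta-\theta'|\le\pi/4$. Each $\theta'$ receives functions from at most $q'$ directions $\theta$.

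Fix $\theta'$. Tile the plane by half-open rectangles with side $1/\alpha$ along $e_{\theta'}$ and side $q'N'/(2\pi a_2\alpha')$ along $e_{\theta'}^\perp$. Since $M_{n'}\le M_n+Dm(j)\le2j$, the bases of the reserved slots of direction $\theta'$ are spaced at most $8j^4/(a_1\alpha')$ apart along $e_{\theta'}$. They are spaced exactly $N'/(2\pi a_2\alpha')$ apart along $e_{\theta'}^\perp$. Each tile thus contains at least $cq'j^{46}$ of them.

The cells of one direction $\theta$ that are assigned to $\theta'$ have locations on lines parallel to $e_\theta$, spaced at least $cqN/\alpha$ apart. A tile has diameter at most $CqN/\alpha$, so it meets boundedly many of these lines. Each intersection has length at most $\sqrt2/\alpha$, and so contains boundedly many locations. Hence at most $Cq'j^{43}$ functions assigned to $\theta'$ have their location in a given tile. This is fewer than the number of reserved slots there, and any injection within each tile satisfies (20). $\square$

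#### 1.4.2. The main result

**Theorem 1.1.** *Let $\alpha_0>1$ and $K\ge2$. Let $W,V$ be Gevrey windows satisfying (2), let the aspect-ratio weight function satisfy (3), and let $a$ satisfy (4). There are $\kappa=\kappa(\alpha_0,D)$ and $M_*$ such that, for every sequence of integers $M_n$ satisfying (6), there are functions $\phi_\lambda\in C_c^\infty(\mathbb R^2)$, $\lambda=(n,z,k)\in\mathbb F$, with the following properties.*

(i) *They form a tight frame with bound $1$: for all $f\in L_2(\mathbb R^2)$,*
$$\sum_{n\in\mathbb Z}\sum_{k=1}^{\eta_n}\sum_{z\in\mathbb Z^2}|\langle f,\phi_{nzk}\rangle|^2=\|f\|_2^2.$$

(ii) *$\|\phi_\lambda-\gamma_\lambda\|_\lambda\le e^{-M_n}$.*

(iii) *If $\lambda$ has direction $\theta_\lambda$ and location $\beta_\lambda$, then on the support of $\phi_\lambda$*
$$|(x-\beta_\lambda)\cdot e_{\theta_\lambda}|\le(M_n+\log\eta_n)^\kappa\alpha_0^{-n},\qquad|x-\beta_\lambda|\le M_n^\kappa\,\eta_n\alpha_0^{-n}.$$

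*Proof.* For a slot $S$, let $g_S$ be the residual function sent to it by Lemma 1.9, or $0$ if there is none. Define
$$\phi_{\lambda_l}=\psi_{\lambda_l}+\overline{c_l}\,(g_S-H_S),\qquad\lambda_l\in S.$$

(i) Sum (19) over all slots. The series $\sum_S|\langle H_S,f\rangle|^2$ is at most $\sum_\lambda|\langle\psi_\lambda,f\rangle|^2<\infty$. The functions $g_S$ run once through all the $H_S$ and once through the original families $\mathcal R_{n,t}$. The terms with $H_S$ cancel, and what remains is $\|f\|_2^2$ by Proposition 1.1.

For the other two assertions, consider $\lambda\in S\subset X_{n',0}$. By Proposition 1.1(i) and Lemmas 1.1 and 1.8, both $\|\psi_\lambda-\gamma_\lambda\|_\lambda$ and $\|H_S\|_\lambda$ are at most $e^{-2M_{n'}}$. By (17), the supports of $\psi_\lambda$ and $H_S$ satisfy (iii) with exponent $16$. It remains to treat $g=g_S\in\mathcal R_{n,t}$.

We use the notation of Lemma 1.9, and write $E$ for exponents, varying from line to line, that depend only on $\alpha_0$ and $D$. By (3), (6) and the definition of $m(j)$,
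$$\frac{\alpha'}\alpha\le j^E,\qquad j^{-E}2^{-t}\le\frac N{N'}\le j^E2^{-t},\qquad M_{n'}\le2j,\qquad j\le2(M_{n'}+t),\qquad\Lambda_n\le2\Lambda_{n'}.\tag{21}$$
The last three inequalities use $m(j)=O(\log j)$ and $j\le\Lambda_n$. The location $\beta_\lambda$ differs from that of the base by at most $Cj^2/\alpha'$, along $e_{\theta'}$.

(ii) Let $u$ be the cell of $g$. From (1), (20) and (21),
$$\|L'L^{-1}\|\le j^E,\qquad\|LL'^{-1}\|\le j^E2^t,\qquad|L'(\beta-\beta_\lambda)|\le j^E.$$
Hence $\rho(u,\lambda)\le j^E2^t$. As $t\le j$ and $B\ge P+6$, Lemma 1.1 gives
$$\|g\|_\lambda\le C_0(j^E2^t)^Pe^{-(B-1)j}\le e^{-4j}\le e^{-2M_{n'}}.$$
Thus $\|\phi_\lambda-\gamma_\lambda\|_\lambda\le3e^{-2M_{n'}}\le e^{-M_{n'}}$.

(iii) For $x\in\operatorname{supp}g$, (17) and (20) give
$$\alpha|(x-\beta)\cdot e_{\theta'}|\le C\Lambda_n^{15}+\frac{Cj^9N}{\min(N,N')}\le\Lambda_n^E.$$
By (20) and (21), it follows that $\alpha'|(x-\beta_\lambda)\cdot e_{\theta'}|\le\Lambda_{n'}^E$. In the same way,
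$$\alpha'|x-\beta_\lambda|\le j^EN+CN'\le\big((M_{n'}+t)^E2^{-t}+C\big)N'\le M_{n'}^E\,\eta_{n'}.$$
Since $\Lambda_{n'}\le2(M_{n'}+\log\eta_{n'})$, the proof is complete. $\square$

For a fixed accuracy the Gevrey hypothesis is unnecessary.

**Corollary 1.1.1.** *Let $W,V$ be smooth windows, and assume (2), (3) and (4). For all $\varepsilon>0$ and $K\ge2$ there is a tight frame $\{\phi_\lambda\}_{\lambda\in\mathbb F}\subset C_c^\infty(\mathbb R^2)$ with bound $1$ such that $\|\phi_\lambda-\gamma_\lambda\|_\lambda\le\varepsilon$ and, on the support of $\phi_\lambda$,*
$$|(x-\beta_\lambda)\cdot e_{\theta_\lambda}|\le C_\varepsilon(\log\eta_n)^\kappa\alpha_0^{-n},\qquad|x-\beta_\lambda|\le C_\varepsilon\eta_n\alpha_0^{-n}.$$
*In particular, $f=\sum_\lambda\langle f,\phi_\lambda\rangle\phi_\lambda$ for every $f\in L_2(\mathbb R^2)$, with unconditional convergence.*

*Proof.* Convolve $W$ and $V$ with a Gevrey mollifier of small support, and divide each by the square root of the corresponding sum in (2). The new windows are Gevrey and satisfy (2). As the mollifier shrinks they converge to $W,V$ in $C^K$, and eventually satisfy (4) with $\sigma/2$. Their curvelets are then within $\varepsilon/2$ of the $\gamma_\lambda$, uniformly in $\lambda$. Apply Theorem 1.1 with $M_n$ equal to a large constant. $\square$

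**Corollary 1.1.2.** *Let $\tau$ be an aspect-ratio weight function with $\tau(\alpha')\asymp\tau(\alpha)$ for $\alpha\le\alpha'\le2\alpha$, and let $\varepsilon>0$. There are $\delta>0$, $\alpha_0$, $W$, $V$ and $a$ such that, for the weight function $\min(\tau,\delta)$ and any $K\ge2$, the tight frame of Corollary 1.1.1 has redundancy at most $1+\varepsilon$ and can be chosen with*
$$1-\varepsilon\le\|\phi_\lambda\|_2\le1\qquad\text{for all }\lambda\in\mathbb F.$$

*Proof.* Take $\alpha_0=e^{2\delta}$, and choose windows satisfying (2) with
$$\operatorname{supp}W\subset[e^{-\delta-\delta^2},e^{\delta+\delta^2}],\qquad\operatorname{supp}V\subset\big[-\tfrac{1+\delta}2,\tfrac{1+\delta}2\big].$$
Condition (3) holds for $\min(\tau,\delta)$. Since $\tau_n\le\delta$, on the support of $G_{\tau_n}[W]$ we have
$$e^{-\delta-\delta^2}\cos\delta\le\zeta_1\le e^{\delta+\delta^2},\qquad|\zeta_2|\le\tfrac{1+\delta}2e^{\delta+\delta^2}.$$
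So (4) holds with $\sigma=\delta^2$, $a_1=2\delta+O(\delta^2)$ and $a_2=1+O(\delta)$. By (2), $\int W(r)^2dr/r=2\delta$, and then (5) gives $\|\gamma_\lambda\|_2^2=1-O(\delta)$. Take $\delta$ small, and apply Corollary 1.1.1 with a sufficiently small error. The upper bound holds in every tight frame with bound $1$. $\square$

*Remark 1.2.* The weight functions of [1] tend to zero both at $0$ and at $\infty$. For them, replacing $\tau$ by $\min(\tau,\delta)$ affects only finitely many scales.

## 2. Approximation Properties of Compactly Supported Curvelet Frames

### 2.1. Accuracy and Size of the Supports

Taking $M_n=M_*+\lceil b\log\eta_n\rceil$ in Theorem 1.1, with $D$ enlarged if necessary, gives an error at most $\eta_n^{-b}$ for any fixed $b>0$. The frame is then asymptotically covariant under the shifts and rotations of the grids, and both sides of the supports carry logarithmic factors. At that accuracy, such factors cannot be avoided.

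**Proposition 2.1.** *Let $\phi\in C_c(\mathbb R^2)$ and $\|\phi-\gamma_\lambda\|_\lambda\le e^{-M}$, with $M$ large. If the profile $\phi^\lambda$ is supported in a strip $|y_i|\le R$, where $i=1$ or $2$, then $R\ge cM$. The constants do not depend on $\lambda$.*

*Proof.* Choose $A$ so that all $G_s[W]$ are supported in $|\zeta|\le A$, and a point $\zeta^0$ at which $|G_{\tau_n}[W]|$ is maximal. Let $F$ be $\widehat{\phi^\lambda}$ as a function of $\zeta_i$, with the other coordinate fixed at that of $\zeta^0$. Then $F$ is bounded by $C$ on $\mathbb R$ and has exponential type at most $2\pi R$, so $|F(z)|\le Ce^{2\pi R|\operatorname{Im}z|}$. Also $|F(\zeta_i^0)|\ge c$, while $|F|\le e^{-M}$ on $I=[A+1,A+2]$.

In the disc $|z|<A+3$ slit along $I$, the harmonic measure of $I$ is at least some $\vartheta>0$ on $[-A,A]$. The two-constants theorem gives $c\le Ce^{CR}e^{-\vartheta M}$. $\square$

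### 2.2. Nonlinear Approximation

Let $\mathcal E^2$ be the class of functions with $C^2$ edges of [4]. Its members have the form $f_0+f_1\mathbf 1_\Omega$, where $f_0,f_1\in C^2$ are supported in the unit square and $\Omega$ is a star-shaped region with $C^2$ radius function. We use two published results.

(a) For $f\in\mathcal E^2$, the $m$-th largest coefficient in the Candès–Donoho tight frame $\{\gamma^{CD}_\mu\}$ is $O(m^{-3/2}\log^{3/2}m)$ [4].

(b) Consider families indexed by cells of scale $\alpha\ge1$ and aspect $\alpha^{-1/2}$. They are *parabolic molecules* of order $(R,M,N_1,N_2)$ if their profiles $g$ satisfy, uniformly,
$$|\partial^\nu\hat g(\zeta)|\le C\min(1,\alpha^{-1}+|\zeta_1|+\alpha^{-1/2}|\zeta_2|)^M(1+|\zeta|)^{-N_1}(1+|\zeta_2|)^{-N_2},\qquad|\nu|\le R.$$
The $\gamma_\mu^{CD}$ are parabolic molecules of every order [9, Proposition 3.1]. If $R\ge2N$, $M>4N-\frac54$, $N_1\ge2N+\frac34$ and $N_2\ge2N$, the inner products between two such families are $O(\varpi^{-N})$ [9, Theorem 2.9], where
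$$\varpi=\max\Big(\frac\alpha{\alpha'},\frac{\alpha'}\alpha\Big)\Big(1+\min(\alpha,\alpha')\big(|\theta-\theta'|^2+|\beta-\beta'|^2+|e_\theta\cdot(\beta-\beta')|\big)\Big)$$
and angles are taken modulo $\pi$.

The next result follows from these by the transfer argument of [9]. Tightness allows the same compactly supported functions to be used for analysis and for synthesis.

**Theorem 2.1.** *Suppose $\tau(\alpha)\asymp\min(\alpha,\alpha^{-1})^{1/2}$, and let $\{\phi_\lambda\}$ be a frame from Corollary 1.1.1 or 1.1.2 with $K\ge40$. For $f\in\mathcal E^2$, let $f_m$ be the sum of the $m$ terms $\langle f,\phi_\lambda\rangle\phi_\lambda$ with the largest coefficients. Then, for every $\delta>0$,*
$$\|f-f_m\|_2=O(m^{-1+\delta}).$$

*Proof.* Let $2/3<q\le1$. The norms $\|\phi_\lambda\|_\lambda$ are bounded, so the $\phi_\lambda$ with $n\ge0$ are parabolic molecules of order $(40,40,20,20)$. By (b), $|\langle\phi_\lambda,\gamma_\mu^{CD}\rangle|\le C\varpi^{-9}$.

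For fixed $\mu$, the condition $\varpi\le R$ allows $O(1+\log R)$ scales for $\lambda$, $O(R)$ directions at each scale, and $O(R^3)$ locations for each direction. Since $9q>6$, we obtain
$$\sup_\mu\sum_{\lambda:\,n\ge0}|\langle\phi_\lambda,\gamma_\mu^{CD}\rangle|^q<\infty.$$
Expanding $f$ in $\{\gamma_\mu^{CD}\}$ and using (a) shows that its coefficients $\langle f,\phi_\lambda\rangle$ with $n\ge0$ belong to $\ell_q$.

For $n<0$ put $\alpha=\alpha_0^n$. The profiles are $O((1+|y|)^{-K})$, the function $f$ is bounded with support in the unit square, and $|\det L|^{1/2}\asymp\alpha^{5/4}$. Therefore $|\langle f,\phi_{nzk}\rangle|\le C\alpha^{5/4}(1+|z|)^{-K}$. There are $O(\alpha^{-1/2})$ directions, and $\sum_{n<0}\alpha_0^{n(5q/4-1/2)}<\infty$. So the whole coefficient sequence lies in $\ell_q$.

The synthesis operator of a tight frame with bound $1$ is a contraction. Hence $\|f-f_m\|_2$ is at most the $\ell_2$-norm of the discarded coefficients, which is $O(m^{1/2-1/q})$. Take $q$ close to $2/3$. $\square$
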